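# A polynomial lower bound for randomized Newton-type methods for solving absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear systems must be solved to approximate the solution of the absolute value equation $Ax-|x|=b$ in $\mathbb R^n$ with $\|A^{-1}\|<1$. The methods considered access $A$ only through exact solutions of linear systems in which $A$ occurs once. All other data of these systems may be chosen adaptively and at random. This covers SOR-like, generalized Newton, smoothing Newton and interior point iterations. We prove that, for large $n$, every such method needs at least $n^{1/11}/\sqrt{\log n}$ solves in the worst case to reach relative error $1/20$ with probability $1/2$. This holds even if $A$ is symmetric positive definite and both $\|A\|$ and $1/(1-\|A^{-1}\|)$ are polynomial in $n$. The same bound holds for methods that use weighted least-squares solves to find a nearly feasible point of a polynomially conditioned system of $n$ linear inequalities.

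*MSC:* 65H10; 65F10; 90C33; 90C51; 68Q17

*Keywords:* Absolute value equations; SOR-like method; Newton-type methods; Linear programming; Randomized algorithms; Lower bounds

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value is taken componentwise. We assume that $\|A^{-1}\|\le\nu<1$. The AVE is closely related to the linear complementarity problem (LCP), and through it to linear and quadratic programming [20].

Most methods for (1.1) solve one linear system per step. The generalized Newton method [19] solves

$$\big(A-\operatorname{diag}(\operatorname{sgn}x^{(k)})\big)x^{(k+1)}=b,$$

and the smoothing Newton method [4] uses other diagonal shifts. Ke and Ma [15] kept the matrix fixed. From a two-by-two block form of (1.1) they derived the SOR-like iteration

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|, \tag{1.2}$$

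and they asked how $\omega$ should be chosen. This question was pursued in [5,10,18]. Liu et al. [18] proved convergence for $0<\omega<2/(1+\sqrt\nu)$ and showed that $\omega=1$ minimizes their bound on the convergence factor. That bound is then $\nu$, so the guaranteed number of solves grows like $1/(1-\nu)$.

Changing the matrix often helps far more than changing $\omega$. In the first experiment of [15], the generalized Newton method stops after two solves in every dimension tested. Interior point methods also tend to need few steps, although their classical guarantee is of order $\sqrt n$ times a logarithmic factor [16,22]. Randomization is a further resource: Lee and Sidford [17] use solves with random right-hand sides to compute better weights.

This leads to a much broader form of the parameter question. Suppose that the scalar $\omega$ is replaced by arbitrary matrix parameters, chosen adaptively and at random in each step. Can the number of solves be made polylogarithmic in $n$ and $1/(1-\nu)$?

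We prove that it cannot. Consider any randomized method that accesses $A$ only through exact solutions of systems $(F+LAR)z=h$, with $F,L,R,h$ of its own choice. For large $n$, it needs at least

$$n^{1/11}/\sqrt{\log n}$$

solves in the worst case to reach relative error $1/20$ with probability $1/2$. The hard matrices are symmetric positive definite, with $\|A\|\le 9n^2$ and $\|A^{-1}\|\le1-n^{-6}$ (Theorem 4.2). We prove the same bound for polynomially conditioned linear programs, where each system may contain the constraint matrix once and its transpose once (Theorem 4.1). These are bounds on the number of solves, not on running time.

Earlier lower bounds for interior point methods prescribe the search directions or keep the iterates near a central path [1,8,24]. Lower bounds without such restrictions are known when the matrix is accessed through matrix-vector products. Examples concern eigenvectors [23], linear systems [3,7], and packing and covering programs [9]. A single solve, however, settles any linear system. Jang and Ryu [12] showed that derivatives do not accelerate fixed point computation for general nonlinear maps, whereas a whole Jacobian of (1.1) would reveal $A$. We know of no published polynomial lower bound for randomized methods with exact solves, either for the AVE or for linear programming.

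Our instances hide a path of large entries in Gaussian matrices. The path is a form of pointer chasing [21], and Gaussian masking is also used in [23]. The new difficulty is that the vectors to which a solve applies the matrix depend on the matrix itself. The unexplored part of the matrix is therefore no longer Gaussian.

We show that its conditional law is a Gaussian law weighted by the determinants of the systems solved so far, as in the Kac–Rice formula [2]. Each determinant, and each numerator in Cramer's rule, has degree at most two in any one column. Such polynomials hardly change when a large entry is placed at a random position of that column. It follows that each solve advances only one step along the path.

Section 2 contains the notation and the estimates for polynomials. Section 3 defines the methods and proves the lower bound for the hidden path. Section 4 applies it to linear programming and to the AVE, and Section 5 concludes.

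## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $x_\pm=\max\{\pm x,0\}$. For a subspace $V$, the orthogonal projector onto $V$ is $P_V$, and $P_V^\perp=I-P_V$. Total variation distance is denoted by $d_{\rm TV}$. The letter $c$ denotes a positive absolute constant that may change from line to line.

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. For a nonzero real polynomial $p$ on that space, define the probability measure

$$d\mu_p=|p|\,d\gamma\Big/\int|p|\,d\gamma .$$

The Jacobian matrix of a vector-valued polynomial $Q$ is denoted by $Q'$.

**Proposition 2.1** [20]. *If $\|A^{-1}\|<1$, then (1.1) has exactly one solution $x^*$ for every $b$.*

**Lemma 2.1** [6,11,13]. *The following statements hold.*

1. *If $\deg p\le q$, then $\|p\|_{L^4(\gamma)}\le3^{q/2}\|p\|_{L^2(\gamma)}$. By Hölder's inequality, $\|p\|_{L^2(\gamma)}\le3^q\|p\|_{L^1(\gamma)}$, and hence $\mu_p(\Omega)\le3^q\gamma(\Omega)^{1/2}$ for every Borel set $\Omega$.*
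2. *An $m\times m$ matrix $G$ with independent standard Gaussian entries satisfies $\mathbb P(\|G\|>3\sqrt m)\le e^{-m/2}$.*
3. *If $X$ is a sum of independent variables with values in $[0,\sigma_l]$, then $\mathbb P(X\le\mathbb EX-u)\le\exp(-2u^2/\sum_l\sigma_l^2)$ for $u>0$.*

The next lemma adapts a rotation argument of Kane [14] to the measures $\mu_p$.

**Lemma 2.2.** *Let $\deg p\le q$ with $q\ge1$, and let $Q$ be a vector-valued polynomial of degree at most two. Then, for $u>0$,*

$$\mu_p\{y:\|Q'(y)\|_F>u\|Q(y)\|\}\le cq/u .$$

**Proof.** We may assume that $u\ge8$. Let $y'$ be an independent standard Gaussian vector. Since $\mathbb E\|Q'(y)y'\|^4\le3\|Q'(y)\|_F^4$ for fixed $y$, the Paley–Zygmund inequality gives $\|Q'(y)y'\|\ge\frac12\|Q'(y)\|_F$ with probability at least $3/16$. It therefore suffices to bound the $\mu_p\otimes\gamma$ measure of

$$\Omega=\{(y,y'):\|Q'(y)y'\|>\tfrac u2\|Q(y)\|\}.$$

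Put $y_\theta=y\cos\theta+y'\sin\theta$ and $y'_\theta=dy_\theta/d\theta$. The function $\theta\mapsto Q(y_\theta)$ is a trigonometric polynomial of degree at most two, so its values lie in a space of dimension at most five. Fix an orthonormal basis of that space. If $(y_\theta,y'_\theta)\in\Omega$, then some coordinate $f$ satisfies $|f'(\theta)|>\frac u2|f(\theta)|$.

Write $f(\theta)=e^{-2\mathrm i\theta}\hat f(e^{\mathrm i\theta})$, where $\hat f$ is a polynomial with at most four roots $\zeta_l$. Then

$$|f'(\theta)/f(\theta)|\le2+\sum_l|e^{\mathrm i\theta}-\zeta_l|^{-1},$$

so $e^{\mathrm i\theta}$ is within $16/u$ of a root. Thus $(y_\theta,y'_\theta)\in\Omega$ for at most a fraction $c/u$ of the angles.

The function $p(y_\theta)$ has at most $2q+1$ nonzero Fourier coefficients. Hence the maximum of $|p(y_\theta)|$ is at most $2q+1$ times its mean over $\theta$. As $\gamma\otimes\gamma$ is invariant under $(y,y')\mapsto(y_\theta,y'_\theta)$, averaging over $\theta$ gives

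$$\int_\Omega|p(y)|\,d(\gamma\otimes\gamma)\le\frac{c(2q+1)}u\int|p|\,d\gamma .\qquad\square$$

The following estimate says that a quadratic polynomial is insensitive to a long step in a random coordinate direction.

**Lemma 2.3.** *Let $p,q,Q$ be as in Lemma 2.2, with $Q\not\equiv0$, on a space of dimension at most $m$, where $m\ge3$. Let $a_1,\dots,a_m$ be vectors with $\sum_ia_ia_i^\top\preceq I$. Then, for $\alpha,\lambda\ge1$,*

$$\int\frac1m\sum_{i=1}^m\min\Big\{1,\ \alpha\frac{\|Q(y+\lambda a_i)-Q(y)\|}{\|Q(y)\|}\Big\}\,d\mu_p(y)\le\frac{c\,q(\alpha\lambda^2+q)\log m}{\sqrt m}. \tag{2.1}$$

**Proof.** The linear map $y\mapsto Q'(y)-Q'(0)$ has a singular value decomposition

$$Q'(y)-Q'(0)=\sum_l\sigma_l\langle\xi_l,y\rangle Z_l,\qquad\sigma_1\ge\sigma_2\ge\dots>0,$$

with at most $m$ terms. The $\xi_l$ are orthonormal, and the matrices $Z_l$ are orthonormal in the Frobenius inner product. Put $\bar\sigma=\sum_l\sigma_l$. Taylor's formula gives

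$$Q(y+\lambda a_i)-Q(y)=\lambda Q'(y)a_i+\frac{\lambda^2}2\sum_l\sigma_l\langle\xi_l,a_i\rangle Z_la_i .$$

By the Cauchy–Schwarz inequality, $\sum_i|\langle\xi_l,a_i\rangle|\,\|Z_la_i\|\le1$ and $\sum_i\|Q'(y)a_i\|\le\sqrt m\,\|Q'(y)\|_F$. Therefore

$$\frac1m\sum_i\|Q(y+\lambda a_i)-Q(y)\|\le\frac{\lambda\|Q'(y)\|_F}{\sqrt m}+\frac{\lambda^2\bar\sigma}{2m}. \tag{2.2}$$

We claim that $\Omega=\{y:\|Q'(y)\|_F<\bar\sigma/(4\sqrt m)\}$ satisfies

$$\mu_p(\Omega)\le cq^2\log m/\sqrt m. \tag{2.3}$$

This is trivial if $\bar\sigma=0$. Otherwise, put $X_l=\langle Q'(y),Z_l\rangle/\sigma_l$. Each $X_l$ equals $\langle\xi_l,y\rangle$ plus a constant, and $\|Q'(y)\|_F^2\ge\sum_l\sigma_l^2X_l^2$. Let $\rho=100(q\log3+\log m)$.

If $\sigma_1\ge\bar\sigma/\rho$, then $|X_1|<\rho/(4\sqrt m)$ on $\Omega$. Lemma 2.2, applied to $X_1$, gives $\mu_p(\Omega)\le cq\rho/\sqrt m$.

Suppose instead that $\sigma_1<\bar\sigma/\rho$, so that $\sum_l\sigma_l^2\le\bar\sigma^2/\rho$. On $\Omega$ we have $\sum_l\sigma_l|X_l|<\bar\sigma/4$, and thus

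$$\sum_l\sigma_l\,1_{\{|X_l|\ge1/2\}}<\bar\sigma/2 .$$

Under $\gamma$ these indicators are independent, with means at least $0.6$. Lemma 2.1(3) gives $\gamma(\Omega)\le e^{-\rho/50}$, and Lemma 2.1(1) gives $\mu_p(\Omega)\le3^qe^{-\rho/100}=1/m$. This proves (2.3).

Outside $\Omega$, (2.2) and concavity bound the integrand in (2.1) by

$$\min\{1,\beta\|Q'(y)\|_F/\|Q(y)\|\},\qquad\beta=3\alpha\lambda^2/\sqrt m .$$

By Lemma 2.2, the integral of this function is at most

$$\int_0^1\min\{1,cq\beta/u\}\,du\le\frac1m+cq\beta\log m .$$

Adding (2.3) proves (2.1). □

## 3. Linear-solve methods and a hidden path

We first state the class of methods.

**Method 3.1.** (A randomized linear-solve method for the AVE in (1.1))

The method is given $b$ and a random seed independent of $A$. For $s=1,\dots,k$, it chooses a square matrix $F$ of any order, matrices $L,R$ of matching sizes, and a vector $h$. It receives the exact solution $z$ of

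$$(F+LAR)z=h, \tag{3.1}$$

or the message that the system is singular. After $k$ steps it returns a vector $\hat x$. The choices and the output are arbitrary Borel functions of $b$, the seed and the previous answers.

A product $Av$ is one step, since it solves $z_1=v$, $z_2-Az_1=0$. A solve with $A-D$ is one step for any matrix $D$ chosen by the method. Thus (1.2) and the Newton-type methods of Section 1 are special cases. Each right-hand side counts as a step, and all other computation is free. Our hard matrices will be symmetric, so allowing $A^\top$ in place of $A$ changes nothing.

We now describe an auxiliary problem. Fix $k\ge1$, $K=k+1$, $m>K$ and $\lambda\ge K$. Let $\mathcal H$ be the space of $K$-tuples $H=(H_1,\dots,H_K)$ of real $m\times m$ matrices, with the Frobenius inner product. Let $G$ be standard Gaussian in $\mathcal H$, with density $\phi$.

Put $j_0=1$, and let $j_1,\dots,j_K$ be uniform in $\{1,\dots,m\}$, independent of each other and of $G$. Let $E_t\in\mathcal H$ have $t$th block $e_{j_t}e_{j_{t-1}}^\top$ and all other blocks zero. The hidden input is

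$$H=G+\lambda(E_1+\dots+E_K). \tag{3.2}$$

A *query* is a square linear system

$$M(H)z=h,\qquad M(H)=F+\sum_{t=1}^K\big(L_tH_tR_t+L_t'H_t^\top R_t'\big), \tag{3.3}$$

whose remaining data are chosen as in Method 3.1. For large $\lambda$, one can find $j_1,\dots,j_K$ with $K$ queries by reading one column at a time. We shall show that $K-1$ queries do not suffice when $m$ is large.

### 3.1. The information contained in the answers

Fix a deterministic method. We reveal to it more than the answers. After $s$ queries there will be $s$-dimensional subspaces $U_t^s,V_t^s\subset\mathbb R^m$, and we reveal the affine space $\mathcal L_s=H+\mathcal N_s$, where

$$\mathcal N_s=\{X\in\mathcal H:\ X_tV_t^s=0,\ X_t^\top U_t^s=0\ \text{ for all }t\}.$$

Initially $\mathcal L_0=\mathcal H$. The *transcript* $T_s$ consists of the first $s$ answers and of $\mathcal L_1,\dots,\mathcal L_s$. The orthogonal projector onto $\mathcal N_s$ is denoted by $\Pi_s$.

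Suppose that $T_{s-1}$ is given, and let (3.3) be the next query. On $\mathcal L_{s-1}$ define

$$\Delta_s=\det M,\qquad z=M^{-1}h,\qquad v_t=P^\perp_{V_t^{s-1}}R_tz,\qquad u_t=P^\perp_{U_t^{s-1}}R_t'z. \tag{3.4}$$

Call the query *regular* if none of $\Delta_s,v_t,u_t$ vanishes identically on $\mathcal L_{s-1}$. For a regular query we set

$$V_t^s=V_t^{s-1}+\operatorname{span}\{v_t\},\qquad U_t^s=U_t^{s-1}+\operatorname{span}\{u_t\}.$$

Every query can be replaced by a regular one that supplies its answer almost everywhere on $\mathcal L_{s-1}$. If $\Delta_s\equiv0$, the answer is known in advance, and we first replace the query by the scalar equation $z=0$. Now choose $H^\circ\in\mathcal L_{s-1}$ with $\Delta_s(H^\circ)\ne0$.

Whenever $v_t\equiv0$, replace $L_tH_tR_t$ by $L_tH_t^\circ R_t$, and append a separate system of determinant one that computes $H_tv$ for a fixed $v\notin V_t^{s-1}$. Treat $u_t\equiv0$ in the same way. The new determinant is nonzero at $H^\circ$. The old solution still solves the modified equations, because $H_t-H_t^\circ$ vanishes on $V_t^{s-1}$ and its transpose vanishes on $U_t^{s-1}$. The new query has the form (3.3) and is regular. The choices can be made measurably by taking the first suitable element of a dense sequence.

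From now on all queries are regular. The next lemma shows inductively that the exceptional sets above have probability zero.

**Lemma 3.1.** *Let $0\le s\le k$ and $p_s=\Delta_1\cdots\Delta_s$, with $p_0=1$. There is a measure $\pi_s$ on transcripts such that, for every fixed $S\in\mathcal H$ and $H=G+S$, the joint law of $(T_s,H)$ is*

$$\phi(H-S)\,|p_s(H)|\,dH\,\pi_s(dT_s), \tag{3.5}$$

*where $dH$ is Lebesgue measure on $\mathcal L_s$.*

**Proof.** It suffices to show that, for $S=0$, the conditional density of $H$ given $T_s$ is proportional to $\phi|p_s|$ on $\mathcal L_s$. The normalizing constant is absorbed into $\pi_s$, and the general case follows on multiplying by $\phi(H-S)/\phi(H)$.

We use induction. Condition on $T_{s-1}$, and let $\rho\propto\phi|p_{s-1}|$ be the density on $\mathcal L_{s-1}$. Write $\Delta=\Delta_s$. Let $\mathcal O\subset\mathcal L_{s-1}$ be the open set of full measure on which $\Delta$ and all $u_t,v_t$ are nonzero. For $H\in\mathcal O$, write $\mathcal N(H)$ for the resulting space $\mathcal N_s$.

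If $X\in\mathcal N(H)$, then $M(H+X)z(H)=h$. Hence the points of $\mathcal O$ with the same transcript as $H$ are exactly the points of $H+\mathcal N(H)$ at which $\Delta\ne0$.

Fix $Z\in\mathcal N_{s-1}$, and let $Y(H)$ be its orthogonal projection onto $\mathcal N(H)$. With hats denoting normalized vectors,

$$Y_t=(I-\hat u_t\hat u_t^\top)Z_t(I-\hat v_t\hat v_t^\top).$$

We compute the divergence of this vector field on $\mathcal O$. The derivative of $Y$ vanishes along $\mathcal N(H)$. Modulo $\mathcal N(H)$, differentiation gives

$$dY_t=-(Y_t\,d\hat v_t)\hat v_t^\top-\hat u_t(Y_t^\top d\hat u_t)^\top. \tag{3.6}$$

The orthogonal complement of $\mathcal N(H)$ in $\mathcal N_{s-1}$ splits, in block $t$, into

$$\{a\hat v_t^\top:a\perp U_t^s\},\qquad\{\hat u_ta^\top:a\perp V_t^s\},\qquad\operatorname{span}\{\hat u_t\hat v_t^\top\}.$$

In the direction $a\hat v_t^\top$ we have $dz=-\|v_t\|M^{-1}L_ta$, and so $-Y_t\,d\hat v_t=Y_tR_tM^{-1}L_ta$. The range of $Y_t$ is orthogonal to $U_t^s$. Thus the first subspace contributes $\operatorname{tr}(Y_tR_tM^{-1}L_t)$ to the divergence. Similarly, the second contributes $\operatorname{tr}(Y_t^\top R_t'M^{-1}L_t')$. By (3.6), the third contributes nothing. Therefore

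$$\operatorname{div}Y=\operatorname{tr}\Big(M^{-1}\sum_t(L_tY_tR_t+L_t'Y_t^\top R_t')\Big)=\langle\nabla\log|\Delta|,Y\rangle .$$

The local flow of $Y$ is $H\mapsto H+\theta Y(H)$. Liouville's formula gives

$$\det\big(I+\theta Y'(H)\big)=\Delta(H+\theta Y(H))/\Delta(H) \tag{3.7}$$

for small $\theta$. Both sides are polynomials in $\theta$, so (3.7) also holds for $\theta=1$.

Put $\Phi_Z(H)=H+Y(H)$. The rational function $(Z,H)\mapsto\Delta(\Phi_Z(H))$ is nonzero at $Z=0$. Hence, for almost every $Z$, the map $\Phi_Z$ is a diffeomorphism between open sets of full measure, with inverse $\Phi_{-Z}$. By (3.7), it preserves the measure $dH/|\Delta(H)|$.

Now let $Z$ be standard Gaussian in $\mathcal N_{s-1}$. Then $H'=\Phi_Z(H)$ has density proportional to $\exp(-\|H'-H\|_F^2/2)$ on $H+\mathcal N(H)$, with a constant independent of $H$. Substituting $H'$ for $H$ and $-Z$ for $Z$, and dividing by this symmetric density, we find that

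$$\mathcal I(f)=\int_{\mathcal O}\int_{H+\mathcal N(H)}f(H,H')\,dH'\,\frac{dH}{|\Delta(H)|}$$

is unchanged when the two arguments of $f\ge0$ are exchanged.

Let $w=\rho|\Delta|$, and let $J(H)\in(0,\infty)$ be the integral of $w$ over $H+\mathcal N(H)$. For $\psi\ge0$, take $f(H,H')=\psi(H)w(H)w(H')/J(H)$. The symmetry gives

$$\int\psi\rho\,dH=\int\rho(H)\,\frac1{J(H)}\int_{H+\mathcal N(H)}\psi(H')w(H')\,dH'\,dH .$$

We may multiply $\psi$ by any nonnegative function of $T_s$. Thus the conditional density given $T_s$ is proportional to $\rho|\Delta|$, which completes the induction. □

Call a vector-valued polynomial $Q$ on $\mathcal H$ *column-quadratic* if

$$y\mapsto Q(H_1,\dots,H_t+y\xi^\top,\dots,H_K)$$

has degree at most two for all $H,t,\xi$. Such a change of $H_t$ adds to $M(H)$ a matrix that is linear in $y$ and has rank at most two. Hence every minor of $M$ is column-quadratic. By Cramer's rule, so are $\Delta_s$, $\Delta_sv_t$ and $\Delta_su_t$.

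**Lemma 3.2.** *Fix $S\in\mathcal H$, $0\le s\le k$, a block $t$ and a column index $j$. Let $H=G+S$, and let $E^i\in\mathcal H$ have $t$th block $e_ie_j^\top$ and all other blocks zero. Let $Q$ be column-quadratic, determined by $T_s$, and not identically zero on $\mathcal L_s$. Then, for $\alpha\ge1$,*

$$\mathbb E\,\frac1m\sum_{i=1}^m\min\Big\{1,\ \alpha\frac{\|Q(H+\lambda\Pi_sE^i)-Q(H)\|}{\|Q(H)\|}\Big\}\le\frac{c\,\alpha K\lambda^2\log m}{\sqrt m}.$$

**Proof.** Condition on $T_s$, and write $U=U_t^s$ and $V=V_t^s$. Write $P_V^\perp e_j=\beta\xi$, where $0\le\beta\le1$ and $\xi\perp V$ is a unit vector. The $t$th block of $\Pi_sE^i$ is $a_i\xi^\top$, where $a_i=\beta P_U^\perp e_i$ and $\sum_ia_ia_i^\top\preceq I$.

The tuples with $t$th block $y\xi^\top$, $y\perp U$, and other blocks zero form a subspace of $\mathcal N_s$ isometric to $U^\perp$. Condition also on the component of $G$ orthogonal to this subspace. By Lemma 3.1, the remaining coordinate $y$ has law $\mu_p$, where $p$ is the restriction of $p_s$ and has degree at most $2s$. Almost surely, $Q$ restricts to a nonzero polynomial of degree at most two. Apply Lemma 2.3 with $q=2K$, and use $\lambda\ge K$. □

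### 3.2. The lower bound for the hidden path

**Theorem 3.1.** *Let $k\ge1$, $K=k+1$, $m>K$ and $\lambda\ge K$. Suppose that a randomized method makes $k$ queries (3.3) to the input (3.2) and returns a list of at most $\ell$ indices. Then*

$$\mathbb P(j_K\text{ is in the list})\le\frac\ell m+\frac{c\,K^2\lambda^3\log m}{\sqrt m}. \tag{3.8}$$

**Proof.** By conditioning on the seed, we may assume that the method is deterministic. Put $\mathbf j=(j_1,\dots,j_K)$, and define

$$H^{(s)}=G+\lambda(E_1+\dots+E_s),\qquad\widetilde H^{(s)}=H^{(s)}+\lambda\Pi_sE_{s+1},$$

where $\Pi_s$ comes from running the method on $H^{(s)}$. By Lemma 3.1, almost every point of $\mathcal L_s$ produces the transcript $T_s$. Translations within $\mathcal L_s$ preserve null sets, so

$$T_s(\widetilde H^{(s)})=T_s(H^{(s)})\quad\text{almost surely}. \tag{3.9}$$

Let

$$\varepsilon_s=d_{\rm TV}\big((\mathbf j,\widetilde H^{(s)}),(\mathbf j,H^{(s+1)})\big),\qquad\eta=\frac{K\lambda^3\log m}{\sqrt m}.$$

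Since $\Pi_0=I$, we have $\varepsilon_0=0$. We shall prove that

$$\varepsilon_s\le\varepsilon_{s-1}+c\eta,\qquad1\le s\le k. \tag{3.10}$$

This implies the theorem. Indeed, by (3.9), the law of $(\mathbf j,T_k(H^{(K)}))$ is then within $ck\eta$ of the law of $(\mathbf j,T_k(H^{(k)}))$. Under the latter law, $j_K$ is uniform and independent of the transcript.

Fix $s$. For an input $H$ and an index $j$, define

$$\chi(H,j)=\|P_{V^s_{s+1}}e_j\|+\|P_{U^s_{s+1}}We_j\|,\qquad W=H_{s+1}/\|H_{s+1}\|,$$

where the subspaces come from $T_s(H)$. This quantity measures how much of column $j$ of block $s+1$ has been revealed.

*Step 1. We show that*

$$\varepsilon_s\le c\eta+\mathbb E\min\{1,4\lambda\chi(H^{(s)},j_s)\}. \tag{3.11}$$

Condition on $\mathbf j$, and put $E^\circ=(I-\Pi_s)E_{s+1}$. By (3.5) and (3.9), both $H^{(s+1)}$ and $\widetilde H^{(s)}$, taken together with their transcripts, have densities with respect to $dH\,\pi_s(dT_s)$. The first density divided by the second, evaluated at $\widetilde H^{(s)}$, is

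$$\Lambda=\exp\Big(\lambda\langle G,E^\circ\rangle-\frac{\lambda^2}2\|E^\circ\|_F^2\Big)\prod_{r=1}^s\left|\frac{\Delta_r(\widetilde H^{(s)})}{\Delta_r(H^{(s)})}\right| .$$

Thus $\varepsilon_s=\mathbb E(1-\Lambda)_+$. For nonnegative numbers $\beta_r$ we have $(1-\prod_r\beta_r)_+\le\sum_r(1-\beta_r)_+$. Also, $(1-e^x)_+\le\min\{1,|x|\}$. Hence

$$\varepsilon_s\le\mathbb E\min\{1,\lambda|\langle G,E^\circ\rangle|+\lambda\|E^\circ\|_F\}+\sum_{r=1}^s\mathbb E\min\Big\{1,\Big|\frac{\Delta_r(\widetilde H^{(s)})}{\Delta_r(H^{(s)})}-1\Big|\Big\}. \tag{3.12}$$

The row index $i=j_{s+1}$ is uniform and independent of $(G,j_1,\dots,j_s)$. Condition on $j_1,\dots,j_s$, and apply Lemma 3.2 with $t=s+1$, $j=j_s$, $\alpha=1$ and $Q=\Delta_r$. Since $s\le\lambda$, the sum in (3.12) is at most $c\eta$.

For the first term, write $U=U^s_{s+1}$, $V=V^s_{s+1}$ and $j=j_s$. Block $s+1$ of $E^\circ$ is

$$P_Ue_ie_j^\top+P_U^\perp e_i(P_Ve_j)^\top,$$

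and the other blocks vanish. Consequently,

$$\|E^\circ\|_F\le\|P_Ue_i\|+\|P_Ve_j\|,\qquad\langle G,E^\circ\rangle=e_i^\top\big(P_UG_{s+1}e_j+P_U^\perp G_{s+1}P_Ve_j\big).$$

Note that $H^{(s)}_{s+1}=G_{s+1}$. If $\|G_{s+1}\|\le3\sqrt m$, the mean of $|\langle G,E^\circ\rangle|+\|E^\circ\|_F$ over $i$ is therefore at most

$$\sqrt{s/m}+4\chi(H^{(s)},j_s).$$

Concavity and Lemma 2.1(2) now give (3.11).

*Step 2. We show that*

$$\mathbb E\min\{1,4\lambda\chi(\widetilde H^{(s-1)},j_s)\}\le c\eta. \tag{3.13}$$

Write $H=H^{(s-1)}$, $\widetilde H=\widetilde H^{(s-1)}$ and $i=j_s$. The index $i$ is uniform and independent of $(G,j_1,\dots,j_{s-1})$. By (3.9), the inputs $H$ and $\widetilde H$ produce the same transcript $T_{s-1}$, and hence the same $s$th query. They differ only in block $s$, so they also have the same matrix $W$.

Let $\hat v$ and $\hat u$ be the normalized vectors $v_{s+1}$ and $u_{s+1}$ of (3.4) for this query. Then

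$$\begin{aligned}\chi(\widetilde H,i)\le{}&\|P_{V^{s-1}_{s+1}}e_i\|+\|P_{U^{s-1}_{s+1}}We_i\|+|\hat v(H)^\top e_i|+|\hat u(H)^\top We_i|\\&+\|\hat v(\widetilde H)-\hat v(H)\|+\|\hat u(\widetilde H)-\hat u(H)\| .\end{aligned}$$

Since $\|W\|=1$, each of the first four terms has mean at most $\sqrt{s/m}$ over $i$.

For the fifth term, take $Q=\Delta_sv_{s+1}$. Only the line spanned by $\hat v$ enters $\chi$, so we may choose the sign $\hat v=Q/\|Q\|$. Then

$$\|\hat v(\widetilde H)-\hat v(H)\|\le2\,\frac{\|Q(\widetilde H)-Q(H)\|}{\|Q(H)\|}.$$

The polynomial $Q$ is column-quadratic, is determined by $T_{s-1}$, and is nonzero on $\mathcal L_{s-1}$ by regularity. Apply Lemma 3.2 after $s-1$ queries, with $t=s$, $j=j_{s-1}$ and $\alpha=8\lambda$. The fifth term contributes at most $c\eta$ to (3.13). The sixth is treated in the same way with $Q=\Delta_su_{s+1}$. This proves (3.13).

Finally, $\min\{1,4\lambda\chi\}$ takes values in $[0,1]$. Its expectations in (3.11) and (3.13) therefore differ by at most $\varepsilon_{s-1}$. This gives (3.10). □

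## 4. Lower bounds for linear programming and the AVE

We now encode the hidden path in two families of problems. Throughout this section, $0<\theta<1$, $k\ge1$ and $n\ge2$ satisfy

$$n\ge c_0\,\theta^{-2}k^{11}\log^5n, \tag{4.1}$$

where $c_0$ is a sufficiently large absolute constant. For fixed $\theta$, the choice $k=\lfloor n^{1/11}/\sqrt{\log n}\rfloor$ satisfies (4.1) for all large $n$. Put

$$K=k+1,\qquad m=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad\delta=\frac1{16K},\qquad\lambda=\frac{\sqrt{8\log m}}\delta .$$

By the choice of $c_0$, we have $m\ge\max\{300,16K\}$. In particular, $1/n\le1/(2m)\le\delta/2$.

We draw $H$ from (3.2), conditioned on the event that every entry of $G$ has modulus at most $\delta\lambda$. This event has probability at least $1-2K/m^2\ge1/2$. By Theorem 3.1, any method that makes $k$ queries and lists $300$ indices satisfies

$$\mathbb P(j_K\text{ is in the list})\le c\,\big(k^{11}\log^5n/n\big)^{1/2}\le\theta \tag{4.2}$$

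under this conditional law.

**Example 1.** Consider the following inequalities in $f=(f_0,\dots,f_K)\in\mathbb R^d$, where $f_t\in\mathbb R^m$ and $d=(K+1)m$:

$$\begin{aligned}&f_0\ge e_1,\qquad\mathbf 1^\top f_0\le2,\\&f_t\ge0,\qquad\mathbf 1^\top f_t\le2,\qquad f_t\ge\lambda^{-1}H_tf_{t-1}-2\delta\mathbf 1\qquad(1\le t\le K).\end{aligned} \tag{4.3}$$

There are at most $3Km\le n-m$ of them. We write them as $Cf\ge g$, adding copies of $0\ge-1$ when more rows are wanted. All entries of $C$ and $g$ lie in $[-2,2]$. The vector $g$ does not depend on $H$, and each $H_t$ occurs once in $C$.

**Lemma 4.1.** *The system $Cf\ge g$ has the following properties.*

1. *There is $\bar f\in[0,2]^d$ with $\frac1n\mathbf 1\le C\bar f-g\le2\cdot\mathbf 1$.*
2. *If $Cf\ge g-\frac1n\mathbf 1$, then $\|f_K\|_1\le4$ and $(f_K)_{j_K}\ge\frac12$.*

**Proof.** Take $\bar f_t=e_{j_t}+\frac1{2m}\mathbf 1$, so that $\mathbf 1^\top\bar f_t=3/2$. The slack in the last inequality of (4.3) is

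$$\tfrac1{2m}(\mathbf 1-e_{j_t})+2\delta\mathbf 1-\lambda^{-1}G_t\bar f_{t-1},$$

and its entries lie in $[\delta/2,4\delta]$. All other slacks lie in $[1/(2m),2]$. This proves (1).

Under the assumption of (2),

$$\|f_t\|_1=\mathbf 1^\top f_t+2\|(f_t)_-\|_1\le2+\frac{2m+1}n\le4 .$$

Row $j_t$ of the last inequality in (4.3) then gives

$$(f_t)_{j_t}\ge(f_{t-1})_{j_{t-1}}-4\delta-2\delta-\tfrac1n\ge(f_{t-1})_{j_{t-1}}-7\delta .$$

As $(f_0)_{j_0}\ge1-\delta$, we obtain $(f_K)_{j_K}\ge1-8K\delta=1/2$. □

A linear-solve method for $Cf\ge g$ is defined as in Method 3.1. It is given $g$, and (3.1) is replaced by

$$(F+LCR+L'C^\top R')z=h. \tag{4.4}$$

This includes products with $C$ and $C^\top$ and primal-dual Newton systems. With one auxiliary vector, it also includes the weighted least-squares systems $C^\top DCz=h$ for arbitrary weights $D$.

**Theorem 4.1.** *Assume (4.1). There are $d\le n$, $g\in[-2,2]^n$ and a random matrix $C\in[-2,2]^{n\times d}$ with the following properties.*

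1. *The polytope $\{f:Cf\ge g\}$ always lies in $[0,2]^d$, and it contains a point at which every inequality has slack at least $1/n$.*
2. *Every randomized linear-solve method with $k$ steps (4.4) returns a vector $f$ satisfying $Cf\ge g-\frac1n\mathbf 1$ with probability at most $\theta$.*

**Proof.** Use Example 1 with $n$ rows. The first property follows from (4.3) and Lemma 4.1(1). Each system (4.4) is a query (3.3). If the method succeeds, Lemma 4.1(2) shows that $j_K$ indexes one of the eight largest entries of $f_K$. Now apply (4.2). □

**Example 2.** Take $C$ and $g$ from Example 1 with $n-m$ rows. Let $P$ be the matrix with $Pf=f_K$, let $w=n^{-3}$, and consider the AVE in (1.1) with

$$B=\begin{pmatrix}C&0\\-wP&wI_m\end{pmatrix},\qquad A=(1+2w^2)I+2BB^\top,\qquad b=2\begin{pmatrix}g\\0\end{pmatrix}. \tag{4.5}$$

We can now prove the main result.

**Theorem 4.2.** *Assume (4.1). There are $b\in\mathbb R^n$ and a random symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, always satisfying*

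$$\|A^{-1}\|\le1-n^{-6},\qquad\|A\|\le9n^2,$$

*such that the output $\hat x$ of every method of the form of Method 3.1 with $k$ steps satisfies*

$$\mathbb P\big(\|\hat x-x^*\|\le\tfrac1{20}\|x^*\|\big)\le\theta .$$

**Proof.** Use Example 2. The norm bounds follow from $A\succeq(1+2n^{-6})I$ and $\|B\|_F^2\le4n^2$. The system (3.1) is equivalent to

$$\big(F+(1+2w^2)LR\big)z+2LBz'=h,\qquad z'-B^\top Rz=0,$$

and the two systems have the same determinant. Hence each step of Method 3.1 is one query (3.3).

We next describe the solution. Write $x^*=(x',x'')$ with $x''\in\mathbb R^m$, and put $y=B^\top x^*=(f,wx'')$, which defines $f\in\mathbb R^d$. Since $x-|x|=-2x_-$, equation (1.1) becomes

$$w^2x^*+By-x^*_-=\begin{pmatrix}g\\0\end{pmatrix}. \tag{4.6}$$

Let $\bar f$ be as in Lemma 4.1(1), and put $\bar y=(\bar f,\bar f_K)$ and $\bar s=C\bar f-g$. The right-hand side of (4.6) equals $B\bar y-(\bar s,0)$. Taking the inner product with $x^*$ gives

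$$w^2\|x^*\|^2+\|y\|^2+\|x^*_-\|^2+\bar s^\top x'_+=\bar y^\top y+\bar s^\top x'_- .$$

We have $\bar s\ge\frac1n\mathbf 1$, $\|\bar y\|^2\le4n$ and $\|\bar s\|^2\le4n$. It follows that

$$\tfrac12\|x^*_-\|^2+\tfrac1n\|x'_+\|_1\le\tfrac14\|\bar y\|^2+\tfrac12\|\bar s\|^2\le3n,$$

and so $\|x'\|\le3n^2+\sqrt{6n}\le4n^2$. The first block of (4.6) now gives

$$Cf=g-w^2x'+x'_-\ge g-\tfrac1n\mathbf 1 .$$

By Lemma 4.1(2), $\|f_K\|\le4$ and $(f_K)_{j_K}\ge1/2$.

The second block of (4.6) reads $2w^2x''-x''_-=wf_K$. Solving it componentwise gives

$$2wx''=(f_K)_+-\frac{2w^2}{1+2w^2}(f_K)_- .$$

Therefore

$$\big\|2wx^*-(0,(f_K)_+)\big\|\le\frac8n+8w^2\le\frac9n .$$

Suppose that $\|\hat x-x^*\|\le\|x^*\|/20$. Since $n\ge200$,

$$\big\|2w\hat x-(0,(f_K)_+)\big\|\le\frac{4+9/n}{20}+\frac9n\le\frac14 .$$

Thus the last block of $2w\hat x$ has norm at most $17/4$, and its entry $j_K$ is at least $1/4$. At most $289$ of its entries can be that large. Hence $j_K$ indexes one of the $300$ largest entries of the last block of $\hat x$, and (4.2) completes the proof. □

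The theorem determines the number of solves up to a polynomial, for all $n$ and $\nu$ at once.

**Corollary 4.1.** *Let $0<\nu<1$. Let $N(n,\nu)$ be the least number of steps with which some method of the form of Method 3.1 attains $\|\hat x-x^*\|\le\|x^*\|/20$ with probability at least $1/2$, for every $b\in\mathbb R^n$ and every $A$ with $\|A^{-1}\|\le\nu$. Put $\tau=\min\{n,1/(1-\nu)\}$. If $\tau$ exceeds an absolute constant, then*

$$\tau^{1/67}\le N(n,\nu)\le3\tau+1 .$$

**Proof.** With $n$ products a method learns all of $A$. Alternatively, (1.2) with $\omega=1$ and zero initial vectors satisfies $\|x^{(k)}-x^*\|\le\nu^k\|x^*\|$. For $k=\lceil3/(1-\nu)\rceil$ we have $\nu^k\le e^{-3}<1/20$. This proves the upper bound.

For the lower bound, apply Theorem 4.2 in dimension $n'=\lfloor\tau^{1/6}\rfloor$, with $\theta=1/4$ and $k=\lfloor\tau^{1/67}\rfloor$. Condition (4.1) holds for large $\tau$ because $11/67<1/6$. Moreover, $1-(n')^{-6}\le\nu$. To reach dimension $n$, append a diagonal block $2I$ to $A$ and zeros to $b$. □

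## 5. Concluding remarks

We have shown that methods which access $A$ only through exact solves of the form (3.1) need polynomially many of them for the AVE, even when $A$ is symmetric positive definite and the problem is polynomially conditioned. Matrix parameters, adaptivity and randomization can therefore give at most a polynomial saving, in the worst case, over the better of two simple strategies: running the SOR-like iteration with $\omega=1$, or reading $A$ column by column. In the corresponding model for linear programming, no randomized interior point method has a polylogarithmic bound on its number of solves for all polynomially conditioned instances.

We do not claim that the exponent $1/11$ is sharp, and a gap to the exponent $1/2$ of classical path-following methods remains. The results count each right-hand side separately, and they do not cover methods that inspect all entries of the matrix or of its factors. Determining the exact exponent for randomized methods, and the effect of allowing many right-hand sides for each factorization, are natural next questions.
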